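\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\GG{\mathcal{G}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\DeclareMathOperator{\face}{face}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Nash}{Nash}
\DeclareMathOperator{\poly}{poly}

\title{Computing all Nash equilibria of two-player perfect-recall games with fixed-rank payoffs in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

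\begin{abstract}\noindent
We consider two-player extensive games with perfect recall whose normal-form payoff matrices both have rank at most $k$. Although the normal form can be exponentially large, we show that such a game has at most $(mn)^{6k}$ maximal Nash subsets, where $m$ and $n$ are the players' numbers of sequences. For fixed $k$, all of them can be computed exactly in time polynomial in the encoding length of the game tree. If only one payoff matrix has fixed rank, one equilibrium can still be found in polynomial time. These results come from a geometric theorem: a polytope in $\R^k$ that is given by a formula of Minkowski sums and convex hulls with $s$ leaves has at most $s^{6k}$ nonempty faces. Examples show that the exponents must grow linearly in $k$, and that the counting bounds fail when trees are replaced by Markov decision processes.
\end{abstract}
\medskip

\section{Introduction}

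Extensive games with perfect recall have been the standard model of sequential interaction since the work of Kuhn \cite{Kuhn53}. Their normal form is in general exponentially larger than the game tree. The sequence form \cite{Rom62,vS96,KMvS96} avoids this growth. It turns a two-player extensive game into a constrained bi-matrix game, in which each player picks a point of a polytope and the payoffs are bilinear.

Algorithms that find all equilibria exist for the normal form \cite{ARSvS10} and for the sequence form \cite{ABH09}, but they take exponential time in the worst case. Already in the normal form, finding one equilibrium is PPAD-hard \cite{CDT09} and deciding uniqueness is NP-hard \cite{GZ89}. The first problem stays hard when the sum of the payoff matrices $A$ and $B$ has rank three \cite{Meh18}.

A bound on the ranks of $A$ and $B$ themselves does help. For normal-form games, Lipton, Markakis and Mehta \cite{LMM03} then find an equilibrium in polynomial time, and Kannan and Theobald \cite{KT10} show that there are polynomially many equilibrium components. Garg, Jiang and Mehta \cite{GJM11} treat constrained games with one payoff matrix of fixed rank. They need strategy polytopes in standard form with a fixed number of equations, which for the sequence form means a fixed number of information sets.

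Feinstein, L\"ohne and Rudloff \cite{FLR25} approach the whole equilibrium set through a reduction. Under a condition that forces $\rank A,\rank B\le k$, they replace both strategy polytopes by their images in $\R^k$ and prove that maximal pairs of Nash faces are preserved. This makes the dimension small, but it does not bound the size of the reduced game: a polytope with few inequalities can have a planar image with exponentially many vertices \cite{Gol94}. We ask whether this can happen for the strategy polytopes of extensive games.

We prove that it cannot, in any fixed dimension. For a player with perfect recall and $m$ sequences, every image of the strategy polytope in $\R^k$ has at most $m^{6k}$ nonempty faces. For a two-player game with perfect recall, with $m$ and $n$ sequences and encoding length $L$, we obtain the following (Corollary~\ref{cor:efg}).
\begin{itemize}
\item If both payoff matrices have rank at most $k$, the equilibrium set is a union of at most $(mn)^{6k}$ products of polytopes. These can be listed in time $(mn)^{O(k)}\poly(L)$.
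\item If one payoff matrix has rank at most $k$ and the other is arbitrary, one equilibrium can be found within the same time bound.
\end{itemize}
The depth of the tree and the number of information sets are unrestricted, chance moves are allowed, and the game may be degenerate. For instance, all equilibria can be computed in polynomial time if one player has a fixed number of sequences, however large the other player's decision problem is.

The bound on faces holds for every polytope given by a formula of Minkowski sums and convex hulls (Theorem~\ref{thm:main}). Two special cases were known. Hrube\v{s} and Yehudayoff \cite{HY21} show that planar images have a linear number of vertices. Gritzmann and Sturmfels \cite{GS93} and Weibel \cite{Wei12} give polynomial bounds for a single Minkowski sum in fixed dimension. The planar bound alone says little about higher dimensions, since a $3$-polytope can have exponentially more vertices than any of its planar images \cite{CEG89}. For nested sums and hulls in dimension three and above, the methods developed for parametric shortest paths give quasi-polynomial bounds \cite{GR19,BFP22,CGR}. The effect of these two operations on linear programs with several parameters is stated as an open question in \cite{PSPLP26}. Our theorem answers it for formulas, up to the constant in the exponent.

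The proof uses two known tools: the balancing of formulas due to Brent \cite{Bre74}, and a Helly-type inequality in the spirit of \cite{Wei12}. The new step is to run the induction on $k$ formulas at once. After each halving of their sizes, the inequality brings the number of formulas back to $k$, at a cost that does not depend on the sizes.

Section~\ref{sec:notation} introduces formulas and relates them to the sequence form. Section~\ref{sec:games} describes the equilibria of a constrained game by pairs of faces. Section~\ref{sec:images} contains the geometric theorem, and Section~\ref{sec:computing} the algorithms. Section~\ref{sec:examples} gives a class of low-rank games and the lower bounds.

\section{Notation and preliminaries}\label{sec:notation}

Throughout, $k\ge1$ is an integer and $[r]=\{1,\dots,r\}$. Polytopes and faces are nonempty. We write $\ri$, $\aff$ and $\lin$ for the relative interior, affine hull and linear hull of a set, $\ran M$ for the range of a matrix $M$, and $M[P]$ for the image of $P$ under $M$. A \emph{P-representation} describes a set as the projection of the solution set of a system of linear inequalities. In algorithmic statements all data are rational, and $L$ is the encoding length of the input.

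For a polytope $P\subseteq\R^m$ and $c\in\R^m$, let
\[
h_P(c)=\max_{x\in P}c^\top x,\qquad \face_P(c)=\{x\in P\mid c^\top x=h_P(c)\}.
\]
We use the Minkowski sum $P+Q$ and the operation $P\vee Q=\conv(P\cup Q)$. In an expression $P_1\vee\dots\vee P_r$, the operand $P_i$ \emph{wins} at $c$ if $h_{P_i}(c)=\max_j h_{P_j}(c)$. The following rules are immediate:
\begin{align}
(P\vee Q)+R&=(P+R)\vee(Q+R),\label{eq:dist}\\
\face_{P+Q}(c)&=\face_P(c)+\face_Q(c),\label{eq:sum}\\
\face_{P_1\vee\dots\vee P_r}(c)&=\bigvee_{i:\ P_i\text{ wins at }c}\face_{P_i}(c).\label{eq:hull}
\end{align}

A \emph{formula} in $\R^m$ is a rooted tree in which every leaf is labeled with a point of $\R^m$, and every inner node has two children and is labeled with $+$ or $\vee$. Each node $u$ defines a polytope $P_u$. At a leaf this is the single point given by the label. At an inner node with children $v,w$ it is $P_v+P_w$ or $P_v\vee P_w$. The formula describes the polytope at its root, and its \emph{size} is the number of leaves.

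\begin{prop}\label{prop:basic}
Given a formula for $P$ and a vector $c$, one can compute in polynomial time a formula for $\face_P(c)$, P-representations of $P$ and of the epigraph of $h_P$, a point of $\ri P$, and $\aff P$.
\end{prop}
\begin{proof}
The values $h_{P_u}(c)$ are computed from the leaves upwards. By \eqref{eq:sum} and \eqref{eq:hull}, deleting the operands that do not win gives a formula for $\face_P(c)$.

To represent $P$, take a variable $\lambda_u\ge0$ for each node, equal to $1$ at the root. Require $\lambda_v=\lambda_w=\lambda_u$ at $+$-nodes and $\lambda_v+\lambda_w=\lambda_u$ at $\vee$-nodes. By induction, $P$ is the set of sums $\sum_\ell\lambda_\ell p_\ell$ over the leaves $\ell$ with labels $p_\ell$. To represent the epigraph, require $\mu_\ell\ge c^\top p_\ell$ at leaves, $\mu_u\ge\mu_v+\mu_w$ at $+$-nodes, and $\mu_u\ge\mu_v$, $\mu_u\ge\mu_w$ at $\vee$-nodes.

Finally, set $x_\ell=p_\ell$ at leaves, $x_u=x_v+x_w$ at $+$-nodes and $x_u=(x_v+x_w)/2$ at $\vee$-nodes. Then $x_u\in\ri P_u$ by \cite[Corollary~6.6.2 and Theorem~6.9]{Roc70}. By induction, the differences $x_v-x_w$ at the $\vee$-nodes span the direction space of $\aff P$.
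\end{proof}

We recall the sequence form \cite{vS96}. A \emph{sequence} of a player lists her own moves on the way to some node of the game tree. Perfect recall means that all nodes in an information set $I$ of hers have the same sequence $\sigma_I$. If she has $m$ sequences, including the empty one, her \emph{realization plans} are the vectors $x\in\R^m$ with $x\ge0$, $x_\emptyset=1$ and
\begin{equation}\label{eq:flow}
x_{\sigma_I}=\sum_{a\text{ move at }I}x_{\sigma_Ia}\qquad\text{for each of her information sets }I.
\end{equation}
They form a polytope whose vertices are the plans of pure strategies. Expected payoffs are multilinear in the plans, with coefficients that can be read off the tree. A profile of mixed or behavior strategies is a Nash equilibrium if and only if its profile of plans is. The next observation is the treeplex description of \cite{HGPS10}.

\begin{prop}\label{prop:seq}
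The polytope of realization plans of a player with perfect recall and $m$ sequences has a formula of size $m$.
\end{prop}
\begin{proof}
With the unit vectors $e_\sigma\in\R^m$, define recursively
\[
S_\sigma=\{e_\sigma\}+\sum_{I:\ \sigma_I=\sigma}\ \bigvee_{a\text{ move at }I}S_{\sigma a}.
\]
By induction, $S_\sigma$ consists of the vectors $x\ge0$ that are supported on $\sigma$ and its extensions, have $x_\sigma=1$, and satisfy \eqref{eq:flow} whenever $\sigma_I$ equals or extends $\sigma$. So $S_\emptyset$ is the polytope of plans. Each $e_\sigma$ occurs at exactly one leaf.
\end{proof}

\section{Nash subsets of constrained games}\label{sec:games}

A \emph{constrained bi-matrix game} $\GG=(A,B;S,T)$ consists of matrices $A,B\in\R^{m\times n}$ and polytopes $S\subseteq\R^m$, $T\subseteq\R^n$. The players choose $x\in S$ and $y\in T$ and receive $x^\top Ay$ and $x^\top By$. The set of Nash equilibria is
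\[
\Nash\GG=\{(x,y)\mid x\in\face_S(Ay),\ y\in\face_T(B^\top x)\}.
\]
A \emph{Nash subset} is a nonempty product set $X\times Y\subseteq\Nash\GG$. It is \emph{maximal} if no other Nash subset contains it.

This section adapts the classical description of maximal Nash subsets \cite{Mil74,Jan81} to constrained games. For faces $F$ of $S$ and $G$ of $T$, put
\begin{align*}
X(F,G)&=\{x\in F\mid G\subseteq\face_T(B^\top x)\},\\
Y(F,G)&=\{y\in G\mid F\subseteq\face_S(Ay)\}.
\end{align*}
By definition,
\begin{equation}\label{eq:product}
X(F,G)\times Y(F,G)\subseteq\Nash\GG .
\end{equation}

\begin{prop}\label{prop:subsets}
Every Nash subset is contained in a set $X(F,G)\times Y(F,G)$ with $F=\face_S(A\bar y)$ and $G=\face_T(B^\top\bar x)$ for some $(\bar x,\bar y)\in S\times T$.
\end{prop}
\begin{proof}
Let $X\times Y$ be a Nash subset. Each of the conditions $x\in\face_S(Ay)$ and $y\in\face_T(B^\top x)$ defines a convex set in $x$ for fixed $y$, and a convex set in $y$ for fixed $x$. So $\conv X\times\conv Y$ is also a Nash subset, and we may assume that $X$ and $Y$ are convex.

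Choose $\bar x\in\ri X$ and $\bar y\in\ri Y$, and define $F,G$ as in the statement. Then $X\subseteq F$. Let $y\in G$. The linear function $x\mapsto x^\top B(\bar y-y)$ is nonnegative on $X$, because $\bar y$ is a best response to each $x\in X$. It vanishes at $\bar x\in\ri X$, hence on all of $X$. Thus $y$ is a best response to each $x\in X$, which gives $X\subseteq X(F,G)$. In the same way $Y\subseteq Y(F,G)$.
\end{proof}

Consequently the maximal Nash subsets are the maximal ones among these finitely many products, and their union is $\Nash\GG$. To compare them we use the optimal value functions of \cite{FLR25}, which are $\xi(x)=h_T(B^\top x)$ on $S$ and $\eta(y)=h_S(Ay)$ on $T$.

\begin{prop}\label{prop:lift}
Let $y_G\in\ri G$. Then
\begin{equation}\label{eq:X}
X(F,G)=\{x\in F\mid h_T(B^\top x)\le x^\top By_G\}.
\end{equation}
If this set is nonempty, the graph of $\xi$ over it is a face of $\epi\xi$. If a set $X(F',G')$ contains a relative interior point of $X(F,G)$, then it contains $X(F,G)$. The corresponding statements hold for $Y(F,G)$ and $\eta$.
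\end{prop}
\begin{proof}
A face of $T$ contains $G$ if and only if it contains $y_G$. This proves \eqref{eq:X}. So the graph of $\xi$ over $X(F,G)$ equals
\[
\{(x,r)\in\epi\xi\mid x\in F,\ r=x^\top By_G\}.
\]
This is a face, because $F$ is a face of $S$ and $r\ge x^\top By_G$ holds on $\epi\xi$. Since $\xi$ is linear on $X(F,G)$, a relative interior point of $X(F,G)$ lifts to a relative interior point of this face. Any face of $\epi\xi$ containing that point contains the whole face.
\end{proof}

In particular, the maximal Nash subsets correspond one-to-one to the maximal pairs of nonempty Nash faces in the sense of \cite{FLR25}. We use them as our output because the extremal equilibria can be exponentially many even at rank zero, as the game with $A=B=0$ on two cubes shows.

\section{Low-dimensional images of formulas}\label{sec:images}

A \emph{convex labeling} of $\R^k$ is a map from $\R^k$ to a finite set all of whose fibers are convex. For maps $\varphi_1,\dots,\varphi_r$ on $\R^k$, let $N(\varphi_1,\dots,\varphi_r)$ be the number of values taken by the tuple $(\varphi_1(z),\dots,\varphi_r(z))$ as $z$ ranges over $\R^k$.

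If $P\subseteq\R^m$ is a polytope and $c:\R^k\to\R^m$ is affine, then $z\mapsto\face_P(c(z))$ is a convex labeling. Indeed, if two linear functions have the same set of maximizers on $P$, then so does every convex combination of them.

We prepare the main result with two lemmas. The first is a version for arbitrary convex labelings of Weibel's inequality for Minkowski sums in general orientation \cite[Corollary~2]{Wei12}. The use of lexicographic minima is borrowed from the proof of the fractional Helly theorem in \cite[Section~8.1]{Mat02}.

\begin{lem}\label{lem:helly}
Let $\varphi_1,\dots,\varphi_r$ be convex labelings of $\R^k$, where $r\ge k$. Then
\[
N(\varphi_1,\dots,\varphi_r)\le\sum_{I\subseteq[r],\ |I|=k}N\bigl((\varphi_i)_{i\in I}\bigr).
\]
\end{lem}
\begin{proof}
Choose a finite set $Z\subseteq\R^k$ on which $\varphi=(\varphi_1,\dots,\varphi_r)$ takes all its values. For $i\in[r]$ and a value $b$ of $\varphi_i$, let
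\[
K_{i,b}=\conv\{z\in Z\mid\varphi_i(z)=b\}.
\]
This set is compact and convex, and $\varphi_i=b$ on it.

Let $a=(a_1,\dots,a_r)$ be a value of $\varphi$. The compact set $\bigcap_iK_{i,a_i}$ contains a point of $Z$, so it has a lexicographically smallest point $p(a)$. We have $\varphi(p(a))=a$. The set $H$ of all points that are lexicographically smaller than $p(a)$ is convex, and the sets $H,K_{1,a_1},\dots,K_{r,a_r}$ have no common point. By Helly's theorem, some $k+1$ of them have no common point. One of these is $H$, since all the others contain $p(a)$. So there is $I\subseteq[r]$ with $|I|=k$ such that $p(a)$ is the lexicographically smallest point of $\bigcap_{i\in I}K_{i,a_i}$.

The pair $(I,(a_i)_{i\in I})$ therefore determines $p(a)$, and hence $a$. As $(a_i)_{i\in I}$ is a value of $(\varphi_i)_{i\in I}$, the inequality follows.
\end{proof}

The second lemma is the balancing step of Brent \cite{Bre74}, stated for polytopes.

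\begin{lem}\label{lem:balance}
Let $P$ have a formula of size $s$. Then there are polytopes $C,D,Q_1,Q_2$ with formulas of size at most $\max\{1,s/2\}$ such that
\begin{equation}\label{eq:forms}
P=(C+Q_1+Q_2)\vee D\qquad\text{or}\qquad P=(C+Q_1)\vee(C+Q_2)\vee D.
\end{equation}
\end{lem}
\begin{proof}
For $s=1$, use the first form with $C=Q_1=\{0\}$ and $Q_2=D=P$. Let $s\ge2$. Starting at the root, move to a child with more than $s/2$ leaves as long as there is one. This ends at an inner node $u$ with more than $s/2$ leaves whose children have at most $s/2$ leaves each. Let $Q_1,Q_2$ be the polytopes of these children.

We claim that every node $a$ on the path from $u$ to the root satisfies
\[
P_a=(C+P_u)\vee D,
\]
where each of $C$ and $D$ is either absent or has a formula whose size is at most the number of leaves below $a$ and not below $u$. For $a=u$ both are absent. Now pass from $a$ to its parent, and let $R$ be the polytope of the sibling of $a$. At a $\vee$-node, replace $D$ by $D\vee R$, or by $R$ if $D$ is absent. At a $+$-node, use \eqref{eq:dist}: replace $C$ by $C+R$, or by $R$ if $C$ is absent, and replace $D$ by $D+R$ if $D$ is present. This proves the claim.

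At the root, $C$ and $D$ have size less than $s/2$. If $C$ is absent, set $C=\{0\}$. If $D$ is absent, let $D$ be a single point of $P$. Substituting $P_u=Q_1+Q_2$ or $P_u=Q_1\vee Q_2$ and using \eqref{eq:dist} gives \eqref{eq:forms}.
\end{proof}

\begin{thm}\label{thm:main}
For $i\in[r]$, let $P_i\subseteq\R^{m_i}$ have a formula of size at most $s$, and let $c_i:\R^k\to\R^{m_i}$ be affine. Then, as $z$ ranges over $\R^k$, the tuple
\[
\bigl(\face_{P_1}(c_1(z)),\dots,\face_{P_r}(c_r(z))\bigr)
\]
takes at most $r^ks^{6k}$ values.
\end{thm}
\begin{proof}
We prove the following statement by induction on $j\ge0$.
\begin{quote}
$(*_j)$\quad If $r=k$ and all formulas have size less than $2^{j+1}$, then the tuple takes at most $50^{kj}$ values.
\end{quote}
For $j=0$ all polytopes are points, and there is one value.

Let $j\ge1$. Write each $P_i$ as in \eqref{eq:forms}. We call $C,D,Q_1,Q_2$ the four \emph{pieces} of $P_i$, and the two or three operands of $\vee$ its \emph{terms}. All pieces have formulas of size less than $2^j$. For a nonempty set $W$ of terms of $P_i$, let $\nu(W)$ be the number of pieces occurring in them. Summing over all such $W$ gives
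\begin{equation}\label{eq:fifty}
\sum_W2^{\nu(W)}\le50 .
\end{equation}
Indeed, the sum is $8+2+16=26$ for the first form in \eqref{eq:forms}, and it is $(4+4+2)+(8+8+8)+16=50$ for the second.

Let $W_i(z)$ be the set of terms of $P_i$ that win at $c_i(z)$. By \eqref{eq:sum} and \eqref{eq:hull}, $\face_{P_i}(c_i(z))$ is determined by $W_i(z)$ together with the faces $\face_R(c_i(z))$ of the pieces $R$ occurring in $W_i(z)$.

Fix nonempty sets of terms $W_1,\dots,W_k$, and put $\nu=\sum_i\nu(W_i)\ge k$. The pieces occurring in these sets define $\nu$ convex labelings of $\R^k$. By $(*_{j-1})$, any $k$ of them jointly take at most $50^{k(j-1)}$ values. By Lemma~\ref{lem:helly}, all $\nu$ of them jointly take at most
\[
\binom{\nu}{k}50^{k(j-1)}\le50^{k(j-1)}\prod_{i=1}^k2^{\nu(W_i)}
\]
values. This number therefore bounds the number of values of the original tuple on the set of $z$ with $W_i(z)=W_i$ for all $i$. Summing over $(W_1,\dots,W_k)$ and using \eqref{eq:fifty} yields the bound $50^{k(j-1)}\cdot50^k$, which is $(*_j)$.

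With $j=\lfloor\log_2s\rfloor$ we obtain the bound $50^{kj}\le s^{6k}$ for $r=k$. The same bound follows for $r<k$ by repeating one entry of the tuple. For $r>k$, Lemma~\ref{lem:helly} gives $\binom rk s^{6k}\le r^ks^{6k}$.
\end{proof}

For $r=1$, the theorem says that a linear program over $P$ whose objective depends affinely on $k$ parameters has at most $s^{6k}$ different optimal faces. It also bounds the reduced strategy sets of \cite{FLR25}, which are linear images in $\R^k$.

\begin{cor}\label{cor:image}
If $P\subseteq\R^m$ has a formula of size $s$ and $M\in\R^{k\times m}$, then $M[P]$ has at most $s^{6k}$ faces.
\end{cor}
\begin{proof}
Every face of $M[P]$ has the form $M[\face_P(M^\top z)]$ with $z\in\R^k$.
\end{proof}

Small formulas also arise from dynamic programming. This gives a bound for discrete problems with $k$ linear objectives and arbitrary real coefficients.

\begin{cor}\label{cor:tw}
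Let $Z\subseteq\{0,1\}^m$, $m\ge2$, be the nonempty solution set of a system of constraints. Suppose that the graph joining two variables whenever they share a constraint has treewidth at most $w\ge1$. Then every linear image of $\conv Z$ in $\R^k$ has $m^{O(kw)}$ faces.
\end{cor}
\begin{proof}
The graph has a rooted binary tree decomposition of depth $O(\log m)$ and width at most $3w+2$ \cite{BH98}. The variables of each constraint lie in a common bag. Call an assignment $\alpha$ to a bag $b$ \emph{good} if it extends to the subtree at $b$ so that all constraints contained in bags of that subtree hold. For good $\alpha$ define
\[
P(b,\alpha)=\Bigl\{\sum_i\alpha_ie_i\Bigr\}+\sum_{b'\text{ child of }b}\ \bigvee_{\alpha'}P(b',\alpha').
\]
Here $i$ runs over the variables whose topmost bag is $b$, and $\alpha'$ over the good assignments to $b'$ that agree with $\alpha$ on $b\cap b'$. Then $\conv Z=\bigvee_\alpha P(b,\alpha)$ for the root bag $b$. Writing the recursion out as a formula multiplies the size by $2^{O(w)}$ per level. The total size is $m^{O(w)}$, and Corollary~\ref{cor:image} applies.
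\end{proof}

\section{Computing the equilibria of low-rank games}\label{sec:computing}

We first show that the faces counted in Theorem~\ref{thm:main} can be listed.

\begin{lem}\label{lem:list}
Given a formula of size $s$ for $P\subseteq\R^m$ and an affine map $c:\R^k\to\R^m$, one can list formulas for all faces $\face_P(c(z))$, $z\in\R^k$, in time $s^{7k}\poly(L)$. The list may contain repetitions and has at most $s^{7k}$ entries.
\end{lem}
\begin{proof}
Let $u_1,\dots,u_q$, where $q<s$, be the $\vee$-nodes, ordered so that descendants come before ancestors. If $q=0$, then $P$ is a point. Otherwise let $v_j,w_j$ be the children of $u_j$, and set
\[
\pi_j(z)=\sign\bigl(h_{P_{v_j}}(c(z))-h_{P_{w_j}}(c(z))\bigr)\in\{-1,0,1\}.
\]
A child of $u_j$ wins if and only if its polytope meets $\face_{P_{u_j}}(c(z))$. So this face determines $\pi_j(z)$. By Theorem~\ref{thm:main}, the vector $(\pi_1,\dots,\pi_q)$ takes at most $s^{7k}$ values, and so does each of its prefixes.

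We list the attained prefixes by increasing length. Given an attained prefix $(\tau_1,\dots,\tau_{j-1})$, define a point $p_u$ for each node $u$ whose subtree contains none of $u_j,\dots,u_q$. Take the label at a leaf, the sum of the children's points at a $+$-node, and the point of the first child that wins according to $\tau$ at a $\vee$-node. For every $z$ with this prefix, $h_{P_u}(c(z))=c(z)^\top p_u$. By induction on $j$, a point $z$ thus has the prefix $(\tau_1,\dots,\tau_j)$ if and only if
\[
\sign\bigl(c(z)^\top(p_{v_i}-p_{w_i})\bigr)=\tau_i\qquad\text{for all }i\le j.
\]
This is a system of linear equations and strict inequalities of polynomial size. So each of the three candidates for $\tau_j$ can be tested by linear programming. Each complete sign vector gives a formula for the corresponding face, by deleting the operands that do not win.
\end{proof}

\begin{thm}\label{thm:all}
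Let $\GG=(A,B;S,T)$ be a constrained game with $\rank A\le k$ and $\rank B\le k$, where $S$ and $T$ are given by formulas of sizes $s$ and $t$. Then $\GG$ has at most $(st)^{6k}$ maximal Nash subsets. In time $(st)^{O(k)}\poly(L)$ one can
\begin{enumerate}[(i)]
\item list P-representations of all maximal Nash subsets,
\item group them into the connected components of $\Nash\GG$,
\item compute the set of equilibrium payoffs, decide whether the equilibrium is unique, and maximize a given linear function of strategies and payoffs over $\Nash\GG$.
\end{enumerate}
\end{thm}
\begin{proof}
The spaces $\ran A$ and $\ran B^\top$ are linear images of $\R^k$. By Theorem~\ref{thm:main} there are at most $s^{6k}$ faces $F=\face_S(Ay)$ with $y\in\R^n$, and at most $t^{6k}$ faces $G=\face_T(B^\top x)$ with $x\in\R^m$. The count now follows from \eqref{eq:product} and Proposition~\ref{prop:subsets}.

(i) List these faces by Lemma~\ref{lem:list}. For each pair $(F,G)$, Proposition~\ref{prop:basic} provides points $x_F\in\ri F$ and $y_G\in\ri G$. Together with \eqref{eq:X}, it also provides P-representations of $X(F,G)$ and $Y(F,G)$. Discard the pair if one of these sets is empty.

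Otherwise compute a relative interior point of each set. Linear programming finds such a point for the lifted polyhedron, and projections preserve relative interior points. By Proposition~\ref{prop:lift}, inclusion between two of the products can now be decided by two membership tests. Keep one copy of each maximal product.

(ii) The maximal Nash subsets are finitely many compact convex sets. The components of their union therefore correspond to the components of their intersection graph. Each edge of this graph is found by a linear feasibility test.

(iii) On $X(F,G)\times Y(F,G)$ the payoffs equal $x_F^\top Ay$ and $x^\top By_G$. The first is linear in $y$ and the second is linear in $x$, so the payoff pairs fill a rectangle. All the tasks thus reduce to linear programs over the listed sets. For uniqueness, maximize and minimize each coordinate.
\end{proof}

If only $A$ has low rank, the number of maximal Nash subsets can be exponential. On two probability simplices in $\R^n$, the game with $A=0$ and $B$ the identity matrix has one for each nonempty support of $y$. One equilibrium can nevertheless be found. The idea is to break the ties of player~1 so that her strategy lies in a face of dimension at most $k$.

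\begin{thm}\label{thm:one}
Let $\GG=(A,B;S,T)$ be a constrained game with $\rank A\le k$ and arbitrary $B$, where $S$ and $T$ are given by formulas of sizes $s$ and $t$. Then a Nash equilibrium can be computed in time $(st)^{O(k)}\poly(L)$.
\end{thm}
\begin{proof}
After scaling $S$ by a positive integer, we may assume that its leaf labels are integral. Every vertex of $S$ is a sum of labels of distinct leaves. Let $\rho=\rank A$, and let the columns of an integer matrix $M$ be a basis of $\ran A$. Compute an integer $\Delta\ge1$ of polynomial length that bounds the absolute values of the entries of $M$ and of the coordinates of all vertices of $S$. Put
\[
\Gamma=(\rho+1)!\,(2m\Delta^2)^{\rho+1},\qquad g=\bigl(1,\ \Gamma+1,\ \dots,\ (\Gamma+1)^{m-1}\bigr)^\top .
\]
The vector $g$ has polynomial length. Moreover, $g^\top d\ne0$ for every nonzero integer vector $d$ with $\|d\|_\infty\le\Gamma$, since the last nonzero term of the sum outweighs the others.

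Let $\mathcal E=\{\face_S(g+a)\mid a\in\ran A\}$. We first show that every face in $\mathcal E$ has dimension at most $\rho$. Otherwise there are $a\in\ran A$ and linearly independent differences $d_1,\dots,d_{\rho+1}$ of vertices of $S$ that are orthogonal to $g+a$. The vectors $M^\top d_i\in\mathbb Z^\rho$ have entries of absolute value at most $2m\Delta^2$. By Cramer's rule there are integers $\gamma_i$, not all zero, with
\[
\sum_i\gamma_iM^\top d_i=0,\qquad|\gamma_i|\le\rho!\,(2m\Delta^2)^\rho .
\]
Then $d=\sum_i\gamma_id_i$ is a nonzero integer vector with $\|d\|_\infty\le\Gamma$. It is orthogonal to $a$ and to $g+a$, hence to $g$. This is a contradiction.

Next we show that some equilibrium $(x^*,y^*)$ has $x^*\in E$ for some $E\in\mathcal E$. For each $\varepsilon>0$, Kakutani's fixed point theorem gives a pair with
\[
x_\varepsilon\in\face_S(Ay_\varepsilon+\varepsilon g),\qquad y_\varepsilon\in\face_T(B^\top x_\varepsilon).
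\]
The first face equals $\face_S(g+Ay_\varepsilon/\varepsilon)$, so it belongs to $\mathcal E$. Along a suitable sequence $\varepsilon\to0$, this face is a fixed $E\in\mathcal E$ and the pairs converge. Their limit $(x^*,y^*)$ is an equilibrium of $\GG$ with $x^*\in E$.

The algorithm lists $\mathcal E$ and all faces $F=\face_S(a)$, $a\in\ran A$, by Lemma~\ref{lem:list}. For each $E\in\mathcal E$, it computes $\aff E$ and lists all faces $G=\face_T(B^\top x)$ with $x\in\aff E$. Lemma~\ref{lem:list} applies here because $\dim E\le k$. It then tests $X(F,G)\times Y(F,G)$ for feasibility, for all listed $F$ and $G$. Any point found is an equilibrium by \eqref{eq:product}. The test succeeds at least for $F=\face_S(Ay^*)$ and $G=\face_T(B^\top x^*)$.
\end{proof}

We now turn to extensive games. It suffices to assume low rank of the normal form, which is never constructed.

\begin{cor}\label{cor:efg}
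Consider a two-player extensive game with perfect recall, in which the players have $m$ and $n$ sequences. Strategies are represented by realization plans.
\begin{enumerate}[(i)]
\item If both normal-form payoff matrices have rank at most $k$, there are at most $(mn)^{6k}$ maximal Nash subsets. All tasks of Theorem~\ref{thm:all} can be carried out in time $(mn)^{O(k)}\poly(L)$.
\item If one normal-form payoff matrix has rank at most $k$, a Nash equilibrium can be computed in time $(mn)^{O(k)}\poly(L)$.
\end{enumerate}
\end{cor}
\begin{proof}
Let $(A,B;S,T)$ be the sequence form. Since $S$ contains a strictly positive vector, $\lin S$ is the solution space of \eqref{eq:flow}. So the orthogonal projections $\Pi_S$ and $\Pi_T$ onto $\lin S$ and $\lin T$ can be computed in polynomial time. Replacing $A$ and $B$ by $\Pi_SA\Pi_T$ and $\Pi_SB\Pi_T$ changes no payoff.

The rank of $\Pi_SA\Pi_T$ is the rank of the bilinear form $x^\top Ay$ on $\lin S\times\lin T$. The plans of pure strategies span these spaces, so it is also the rank of the normal-form matrix of player~1. The same holds for $B$. Now apply Proposition~\ref{prop:seq} and Theorems~\ref{thm:all} and~\ref{thm:one}, exchanging the players if necessary.
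\end{proof}

The geometric bound also applies to more than two players. Define the \emph{payoff rank} of player $i$ as the rank of the matrix that has a row for each pure strategy of $i$, listing the payoffs of all players against all pure profiles of the others. Two strategies of $i$ are \emph{equivalent} if they give all players the same payoffs against all such profiles.

\begin{cor}\label{cor:normal}
In an extensive game with perfect recall, a player with $m$ sequences and payoff rank at most $k$ has a set of at most $m^{6k}$ pure strategies such that each of her strategies is equivalent to a mixture of them. If the number of players is fixed and all payoff ranks are bounded by a fixed $k$, an exact Nash equilibrium, with algebraic coordinates, can be computed in polynomial time.
\end{cor}
\begin{proof}
Let $S$ be the player's polytope of plans. Her row of payoffs is a linear function of her plan, of rank at most $k$ on $\lin S$. So there is $M\in\R^{k\times m}$ such that plans $x,x'$ are equivalent if and only if $Mx=Mx'$. Each vertex of $M[S]$ is the image of a pure plan, and Corollary~\ref{cor:image} gives the first claim.

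For a fixed number of players, $M$ is found by linear algebra, since it suffices to let the other players range over bases of the linear hulls of their plans. Apply Lemma~\ref{lem:list} with $c(z)=M^\top z$ and pick a vertex of each listed face. This gives polynomially many pure plans whose images include all vertices of $M[S]$. As in \cite{LMM03}, Carath\'eodory's theorem shows that some equilibrium uses at most $k+1$ of these plans for each player. For each choice of such supports, the equilibrium conditions are polynomially many inequalities of fixed degree in a fixed number of variables. Such systems can be solved exactly in polynomial time \cite{BPR06}.
\end{proof}

\section{Examples}\label{sec:examples}

The first example shows that low rank is compatible with deep trees and many information sets for both players.

\begin{ex}
Each player goes through a private decision tree with perfect recall, for instance by buying signals or investing in stages. Neither observes the other, and the chance moves of the two trees are independent. Each leaf $\omega$ specifies a final action $a(\omega)\in[k]$. If the players reach the leaves $\omega_1$ and $\omega_2$, they receive $f_1(\omega_1,a(\omega_2))$ and $f_2(a(\omega_1),\omega_2)$, for arbitrary functions $f_1,f_2$. The expected payoff of player~1 is
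\[
\sum_{b=1}^k\mathbb E_x\bigl[f_1(\omega_1,b)\bigr]\cdot\mathbb P_y\bigl[a(\omega_2)=b\bigr],
\]
and similarly for player~2. So both matrices have rank at most $k$, and Corollary~\ref{cor:efg}(i) applies.
\end{ex}

The second example shows that the exponents in our bounds must grow linearly in the rank.

\begin{ex}
Chance draws $\ell\in[k]$ uniformly and announces it. The players then simultaneously choose $i,j\in[q]$ and receive $2ij-i^2$ and $2ij-j^2$. Each player has $m=kq+1$ sequences. For pure strategies $(i_\ell)$ and $(j_\ell)$, player~1 receives
\[
\frac2k\sum_{\ell=1}^k i_\ell j_\ell-\frac1k\sum_{\ell=1}^k i_\ell^2 ,
\]
and symmetrically for player~2. So both ranks are at most $k+1$. The unique best response to a pure strategy is to copy it. There are thus at least $q^k=((m-1)/k)^k$ strict equilibria, and each is a maximal Nash subset.

Likewise, a sum of $q$ generic segments in $\R^k$ has a formula of size $2q$ and, for fixed $k$, has $\Theta(q^{k-1})$ vertices. So the exponent in Corollary~\ref{cor:image} cannot be smaller than $k-1$. We do not know whether $O(s^{k-1})$ is the true order.
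\end{ex}

The last example shows that the tree structure is needed. It uses a tent map, in the spirit of Goldfarb's cubes \cite{Gol94}.

\begin{ex}
Define polytopes in $\R^2$ by $P_0=\{(1,0)\}$, $Q_0=\{(0,1)\}$ and
\[
P_{j+1}=P_j\vee Q_j,\qquad Q_{j+1}=\tfrac12P_j+\tfrac12Q_j+\bigl\{4^{-j-1}(1,1)\bigr\}.
\]
Let $S=(P_H\times\{1\})\vee(Q_H\times\{-1\})$ and $T=\{(\theta,1-\theta)\mid0\le\theta\le1\}$. The payoffs are $x_1y_1+x_2y_2$ and $x_3(y_1-y_2)$, so the ranks are $2$ and $1$.

Here player~1 controls an acyclic Markov decision process with $2H+3$ states. She starts by choosing $P_H$ or $Q_H$. In state $P_{j+1}$ she chooses between $P_j$ and $Q_j$. In state $Q_{j+1}$ she collects a reward, and a fair coin makes this choice.

For $y=(\theta,1-\theta)$, put $\delta_j(\theta)=4^j\bigl(h_{P_j}(y)-h_{Q_j}(y)\bigr)$. Then
\[
\delta_0(\theta)=2\theta-1,\qquad\delta_{j+1}(\theta)=2|\delta_j(\theta)|-1 .
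\]
Under $u\mapsto2|u|-1$, each point of $(-1,1)$ has exactly two preimages, both in $(-1,1)$. Hence $\delta_H$ has exactly $2^H$ zeros in $(0,1)$.

A strategy $y$ with $0<\theta<1$ is a best response to $x$ if and only if $x_3=0$. Player~1 has a best response to $y$ with $x_3=0$ if and only if $\delta_H(\theta)=0$. So $\theta$ takes finitely many values on the equilibrium set, and at least $2^H$ of them. The game therefore has at least $2^H$ equilibrium components, although player~2 has only two actions. Thus the counting bounds of Theorems~\ref{thm:main} and~\ref{thm:all} fail if subformulas may be shared.
\end{ex}

\begin{thebibliography}{99}\small

\bibitem{ABH09} C.~Audet, S.~Belhaiza, and P.~Hansen. A new sequence form approach for the enumeration and refinement of all extreme Nash equilibria for extensive form games. \emph{International Game Theory Review}, 11, 2009.

\bibitem{ARSvS10} D.~Avis, G.~D. Rosenberg, R.~Savani, and B.~von Stengel. Enumeration of Nash equilibria for two-player games. \emph{Economic Theory}, 42:9--37, 2010.

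\bibitem{BFP22} F.~Barth, S.~Funke, and C.~Proissl. An upper bound on the number of extreme shortest paths in arbitrary dimensions. In \emph{Proc.\ ESA}, 2022.

\bibitem{BPR06} S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.

\bibitem{BH98} H.~L. Bodlaender and T.~Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. \emph{SIAM Journal on Computing}, 27:1725--1746, 1998.

\bibitem{Bre74} R.~P. Brent. The parallel evaluation of general arithmetic expressions. \emph{Journal of the ACM}, 21:201--206, 1974.

\bibitem{CEG89} B.~Chazelle, H.~Edelsbrunner, and L.~J. Guibas. The complexity of cutting complexes. \emph{Discrete \& Computational Geometry}, 4:139--181, 1989.

\bibitem{CDT09} X.~Chen, X.~Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. \emph{Journal of the ACM}, 56(3), 2009.

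\bibitem{CGR} S.~Chillara, K.~Gajjar, and N.~Raja. Shortest paths with linear edge weights. Preprint.

\bibitem{FLR25} Z.~Feinstein, A.~L\"ohne, and B.~Rudloff. Computing all Nash equilibria of low-rank bi-matrix games. arXiv:2509.11718, 2025.

\bibitem{GR19} K.~Gajjar and J.~Radhakrishnan. Parametric shortest paths in planar graphs. In \emph{Proc.\ FOCS}, 2019. arXiv:1811.05115.

\bibitem{GJM11} J.~Garg, A.~X. Jiang, and R.~Mehta. Bilinear games: polynomial time algorithms for rank based subclasses. In \emph{Proc.\ WINE}, 2011. arXiv:1109.6182.

\bibitem{GZ89} I.~Gilboa and E.~Zemel. Nash and correlated equilibria: some complexity considerations. \emph{Games and Economic Behavior}, 1:80--93, 1989.

\bibitem{Gol94} D.~Goldfarb. On the complexity of the simplex method. In \emph{Advances in Optimization and Numerical Analysis}, pages 25--38. Kluwer, 1994.

\bibitem{GS93} P.~Gritzmann and B.~Sturmfels. Minkowski addition of polytopes: computational complexity and applications to Gr\"obner bases. \emph{SIAM Journal on Discrete Mathematics}, 6:246--269, 1993.

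\bibitem{HGPS10} S.~Hoda, A.~Gilpin, J.~Pe\~na, and T.~Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. \emph{Mathematics of Operations Research}, 35:494--512, 2010.

\bibitem{HY21} P.~Hrube\v{s} and A.~Yehudayoff. Shadows of Newton polytopes. In \emph{Proc.\ CCC}, LIPIcs 200, pages 9:1--9:23, 2021.

\bibitem{Jan81} M.~J.~M. Jansen. Maximal Nash subsets for bimatrix games. \emph{Naval Research Logistics Quarterly}, 28:147--152, 1981.

\bibitem{KT10} R.~Kannan and T.~Theobald. Games of fixed rank: a hierarchy of bimatrix games. \emph{Economic Theory}, 42:157--173, 2010.

\bibitem{KMvS96} D.~Koller, N.~Megiddo, and B.~von Stengel. Efficient computation of equilibria for extensive two-person games. \emph{Games and Economic Behavior}, 14:247--259, 1996.

\bibitem{Kuhn53} H.~W. Kuhn. Extensive games and the problem of information. In \emph{Contributions to the Theory of Games II}, pages 193--216. Princeton University Press, 1953.

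\bibitem{LMM03} R.~J. Lipton, E.~Markakis, and A.~Mehta. Playing large games using simple strategies. In \emph{Proc.\ EC}, pages 36--41, 2003.

\bibitem{Mat02} J.~Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, 2002.

\bibitem{Meh18} R.~Mehta. Constant rank two-player games are PPAD-hard. \emph{SIAM Journal on Computing}, 47:1858--1887, 2018.

\bibitem{Mil74} C.~B. Millham. On Nash subsets of bimatrix games. \emph{Naval Research Logistics Quarterly}, 21:307--317, 1974.

\bibitem{PSPLP26} \emph{Polyhedral structures for parametric linear programs}. arXiv:2612.23316, 2026.

\bibitem{Roc70} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Rom62} I.~V. Romanovskii. Reduction of a game with complete memory to a matrix game. \emph{Soviet Mathematics}, 3:678--681, 1962.

\bibitem{vS96} B.~von Stengel. Efficient computation of behavior strategies. \emph{Games and Economic Behavior}, 14:220--246, 1996.

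\bibitem{Wei12} C.~Weibel. Maximal f-vectors of Minkowski sums of large numbers of polytopes. \emph{Discrete \& Computational Geometry}, 47:519--537, 2012. Numbering as in arXiv:1002.0155.

\end{thebibliography}

\end{document}
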